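\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dz}{{\bs d_0}}
\newcommand{\hd}{\widehat{\bs d}}
\newcommand{\te}{{\bs\theta}}
\renewcommand{\l}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\Fp}{\mathcal F_p}
\newcommand{\cP}{\overset{\P}{\longrightarrow}}
\newcommand{\cD}{\overset{d}{\longrightarrow}}

\title{\bf Gaussian Semiparametric Estimation from Arbitrary Covariance Extensions: Sharp Conditions on the Number of Lags}
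\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian semiparametric estimator of the fractional differencing parameter of a multivariate process when the periodogram is replaced by another spectral estimator. We extend the central limit theorem of Pumi and Lopes (2013), under weaker assumptions on the process, to every nonnegative definite spectral estimator that reproduces the first $p$ sample autocovariances. These estimators may be arbitrarily nonlinear in the data, and they include Yule--Walker vector autoregressions of data-driven order. Let $n$ be the sample size, $m$ the number of frequencies and $\delta$ the largest degree of antipersistence. The usual normal limit holds for the whole class when $p\gg n(\log m/\sqrt m)^{1/(1+2\delta)}$. A smooth weighting of the objective function lowers the requirement to $p\gg(n/m)\log m$ and leaves the limit unchanged. We prove that both conditions are optimal, logarithms included.
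\end{abstract}

\section{Introduction}

The Gaussian semiparametric estimator (GSE) of the fractional differencing parameter goes back to K\"unsch (1987), and its asymptotic theory to Robinson (1995). Lobato (1999) introduced a multivariate objective function, and Shimotsu (2007) found the limiting distribution of its minimizer for fractionally integrated processes. Robinson (2008) allowed unknown phases and bilateral moving averages in bivariate systems, and Nielsen (2011) treated non-stationary processes. These estimators are all built from periodogram ordinates.

Pumi and Lopes (2013) replaced the periodogram in Lobato's objective function by a general spectral estimator $f_n$; Pumi and Lopes (2012) did the same for Shimotsu's. The main result of the former, theorem 4.1, states that the normal limit is unchanged if the resulting GSE is consistent and the partial sums of $f_n$ are very close to those of the filtered periodogram of the innovations. Their examples are quadratic functions of the data.

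A second large family of spectral estimators is obtained by extending the first $p$ sample autocovariances to a nonnegative definite sequence. The best known member is the Yule--Walker autoregressive estimator (Whittle, 1963). Others are the harmonic decomposition of Pisarenko (1973) and the ARMA extensions of Byrnes et al.\ (1998). They are not quadratic and may even have atoms. Long autoregressions are usually studied through their coefficients, with upper bounds on the growth of $p$; see Berk (1974) and, for univariate fractional processes, Poskitt (2007). Karlsson and Georgiou (2013) measure the diameter of the set of all spectra that share finitely many covariances, and we adopt their worst-case viewpoint. We know of no limit theory for a GSE based on this family.

Our contribution has three parts. First, we prove consistency and asymptotic normality for every covariance extension, and for small perturbations of it, under an explicit condition on $p$. This result contains theorem 4.1 of Pumi and Lopes (2013). It needs neither their consistency hypothesis nor their conditions on the transfer function and the phases. Second, we give a weighted objective function that has the same limit with far fewer lags. Third, we show that neither condition on $p$ can be weakened, in the second case whatever the admissible weights.

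Section 2 defines the estimators. Section 3 deals with consistency, Section 4 with the limiting distribution and tests, and Section 5 with optimality. Section 6 concludes. All proofs are in Appendix A.

\section{Preliminaries}

Let $\{\bs X_t\}$ be a weakly stationary $q$-dimensional process with spectral density matrix $f$. Frequencies are points of the circle $\R/2\pi\mathbb Z$, and $|\l|$ is the distance to zero. We write $A^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean (Hilbert--Schmidt) norm, $\odot$ for the Hadamard product, and $x^{\bs d}:=\diag(x^{d_1},\dots,x^{d_q})$ for $x>0$. Let
\[
w_n(\l):=\frac1{\sqrt{2\pi n}}\sum_{t=1}^n(\bs X_t-\overline{\bs X})e^{\im t\l},\qquad I_n(\l):=w_n(\l)w_n(\l)^*.
\]
At the frequencies $\l_j:=2\pi j/n$, $1\le j<n$, this is the ordinary periodogram. The sample autocovariances are
\[
\widehat\Gamma(h):=\frac1n\sum_{t=1}^{n-h}(\bs X_t-\overline{\bs X})(\bs X_{t+h}-\overline{\bs X})'=\int_{-\pi}^\pi e^{\im h\l}I_n(\l)\,d\l .
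\]
For a nonrandom $p=p_n$ with $1\le p<n$, let $\Fp$ be the set of \emph{covariance extensions of order $p$}. These are the finite measures $F$ on the circle with Hermitian nonnegative definite values, with $F(-E)=\overline{F(E)}$, and such that
\begin{equation}\label{ext}
\int e^{\im h\l}F(d\l)=\widehat\Gamma(h),\qquad h=0,\dots,p .
\end{equation}
The set $\Fp$ is convex, shrinks as $p$ grows, and contains $F^0(d\l):=I_n(\l)d\l$. It also contains the spectrum of the Yule--Walker autoregression of any order $p'\ge p$ for which the block Toeplitz matrix of $\widehat\Gamma(0),\dots,\widehat\Gamma(p')$ is nonsingular (Whittle, 1963). The order $p'$ may depend on the data. By $F_n\in\Fp$ we always mean an arbitrary measurable choice.

Since $F$ need not have a density, we evaluate it by averaging over one Fourier cell:
\begin{equation}\label{cell}
f_F(\l_j):=\frac n{2\pi}F(\mathcal C_j),\qquad \mathcal C_j:=(\l_j-\pi/n,\l_j+\pi/n].
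\end{equation}
More generally, a spectral estimator is any array $f_n(\l_1),\dots,f_n(\l_m)$ of random Hermitian nonnegative definite matrices. Nonrandom weights $\omega_j\in[0,1]$ are \emph{admissible} if $W:=\sum_{j=1}^m\omega_j\sim m$. Put
\begin{gather}
\widehat H(\bs d):=\frac1W\sum_{j=1}^m\omega_j\l_j^{\bs d}f_n(\l_j)\l_j^{\bs d},\qquad \widehat G(\bs d):=\re\widehat H(\bs d),\nonumber\\
S(\bs d):=\log\det\widehat G(\bs d)-2\sum_{r=1}^qd_r\,\frac1W\sum_{j=1}^m\omega_j\log\l_j ,\label{obj}
\end{gather}
and let $\hd$ be a measurable minimizer of $S$ over a compact set $\Theta\subset\R^q$. With unit weights, $\omega_j\equiv1$, this is the estimator of Pumi and Lopes (2013), whose displayed formula for $\widehat G$ has a sign misprint in the exponent. We write $\widetilde{\bs d}$ for the estimator with unit weights and $f_n=I_n$.

\section{Asymptotic Theory: Consistency}

Let $\dz=(d_1^0,\dots,d_q^0)'\in(-1/2,1/2)^q$ be the true parameter, assumed interior to $\Theta$. Set
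\[
g(\l):=|\l|^{\dz}f(\l)|\l|^{\dz},\qquad \delta:=\max\{0,-d_1^0,\dots,-d_q^0\},\qquad b:=n/p .
\]
\begin{itemize}
\item Assumption \textbf{A1}. As $\l\to0^+$, $g(\l)\to H=G+\im R$, where $H$ is Hermitian positive definite and $G,R$ are real.
\item Assumption \textbf{A2}. $\bs X_t-\E\bs X_t=\sum_{k\in\mathbb Z}A_k\bs\eps_{t-k}$ with $\sum_k\|A_k\|^2<\infty$. With $\mathscr G_t:=\sigma(\bs\eps_s,s\le t)$,
\[
\E(\bs\eps_t|\mathscr G_{t-1})=0,\qquad\E(\bs\eps_t\bs\eps_t'|\mathscr G_{t-1})=\mathrm I_q,\qquad\sup_t\E\|\bs\eps_t\|^4<\infty.
\]
\item Assumption \textbf{A3}. $m\to\infty$ and $m/n\to0$.
\end{itemize}

\begin{rmk}
No regularity is required of the transfer function $A(\l):=\sum_kA_ke^{\im k\l}$. As in Robinson (2008), the phases of the entries of $H$ are free and the moving average may be bilateral. The fractionally integrated case is $H_{rs}=e^{\im\pi(d_r^0-d_s^0)/2}G_0^{rs}$ with $G_0$ real.
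\end{rmk}

\begin{theorem}\label{cons}
Assume \textbf{A1}--\textbf{A3} and $b^{1+2\delta}=o(m)$. Take unit weights and $f_n=f_{F_n}$ for any $F_n\in\Fp$. Then $\hd\cP\dz$.
\end{theorem}

\section{Asymptotic Distribution and Hypothesis Testing}

One further assumption controls the bias.
\begin{itemize}
\item Assumption \textbf{B}. $\sqrt m\,\sup_{0<\l\le\l_m}\|\re g(\l)-G\|\to0$.
\end{itemize}
Define $M:=\mathrm I_q+G\odot G^{-1}$ and
\[
\Sigma:=M+(G^{-1}RG^{-1})\odot R-(G^{-1}R)\odot(G^{-1}R)',\qquad \Omega:=\tfrac12M^{-1}\Sigma M^{-1}.
\]
In the fractionally integrated case, $\Omega$ is the matrix in Shimotsu (2007) and Pumi and Lopes (2013). Let $\widehat\Omega$ be given by the same formulas with $\widehat H(\hd)$ in place of $H$. For an array of matrices $u_1,\dots,u_m$, put
\[
[u_j]_m:=\Big\|\sum_{j=1}^mu_j\Big\|+\sum_{v=1}^m\frac1v\Big\|\sum_{j=1}^vu_j\Big\| .
\]

\begin{theorem}\label{main}
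Assume \textbf{A1}--\textbf{A3}, \textbf{B} and
\begin{equation}\label{rate1}
\rho_n:=\Big(\frac np\Big)^{1+2\delta}\frac{\log m}{\sqrt m}\longrightarrow0 .
\end{equation}
Take unit weights and any $F_n\in\Fp$. Let $f_n=f_{F_n}$ or, more generally, let $f_n$ be a spectral estimator with
\begin{equation}\label{pert}
\big[\l_j^{\dz}\big(f_n(\l_j)-f_{F_n}(\l_j)\big)\l_j^{\dz}\big]_m=o_\P(\sqrt m).
\end{equation}
Then
\begin{equation}\label{clt}
\sqrt m(\hd-\dz)\cD N(\bs0,\Omega),\qquad \sqrt m(\hd-\widetilde{\bs d})\cP\bs0,\qquad\widehat\Omega\cP\Omega .
\end{equation}
If $\log n=o(\sqrt m)$, then also $\widehat G(\hd)\cP G$.
\end{theorem}

The theorem of Pumi and Lopes is contained in the case $p=n-1$, $F_n=F^0$. Let $I_\eps$ be the periodogram of $\bs\eps_1,\dots,\bs\eps_n$. We read their assumptions as in Shimotsu (2007), from where they are taken. Thus the fourth moments are bounded, and the derivative of the $r$-th row of $A$ is $O(\l^{-1}\|A_{r\cdot}(\l)\|)$.

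\begin{cor}\label{pl}
Suppose that assumptions B1--B4 of Pumi and Lopes (2013) hold, with B4 also holding for $\alpha=1$, and that for all $r,s$,
\[
\max_{v\le m}\Big|\sum_{j=1}^v\big[f_n(\l_j)-A(\l_j)I_\eps(\l_j)A(\l_j)^*\big]_{rs}\Big|=o_\P\big(m^2n^{-1-|d_r^0+d_s^0|}\big).
\]
Then all the hypotheses of Theorem \ref{main} hold. In particular, consistency of $\hd$ and their assumption B5 need not be assumed.
\end{cor}

Condition \eqref{rate1} reflects the sharp ends of the band $1\le j\le m$, so we now smooth them. Let $k:=\lceil\log m\rceil$, and let $\zeta_k$ be the mean of $k$ independent uniform variables on $[-1,1]$. For $\eta=\eta_n>0$, set
\begin{equation}\label{wts}
\omega_j:=\omega(j/m),\qquad\omega(x):=\P(2\eta\le x+\eta\zeta_k\le1-\eta).
\end{equation}
This is the classical cut-off function built by repeated convolution (H\"ormander, 1983, section 1.3).

\begin{theorem}\label{weighted}
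Assume \textbf{A1}--\textbf{A3}, \textbf{B} and
\begin{equation}\label{rate2}
\frac{n\log m}{pm}\longrightarrow0 .
\end{equation}
Choose $\eta\to0$ with $\eta\ge m^{-1/4}$ and $b\log m=o(\eta m)$, which \eqref{rate2} makes possible. Take the weights \eqref{wts} and $f_n=f_{F_n}$ for any $F_n\in\Fp$. Then all the conclusions of Theorem \ref{main} hold.
\end{theorem}

For example, let $m=\lfloor n^{0.6}\rfloor$ and $\delta=0$. Theorem \ref{main} asks for $p\gg n^{0.7}\log n$, and Theorem \ref{weighted} for $p\gg n^{0.4}\log n$. Neither \eqref{rate2} nor the weights depend on $\dz$.

The proofs show that $\Omega$ is positive definite. Let $L$ be an $s\times q$ matrix of rank $s$. Under either theorem and the hypothesis $L\dz=\bs\nu$, the Wald statistic
\[
m(L\hd-\bs\nu)'(L\widehat\Omega L')^{-1}(L\hd-\bs\nu)
\]
therefore converges in distribution to $\chi^2_s$.

\section{Optimality of the Number of Lags}

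The conditions on $p$ cannot be relaxed even for very regular processes.
\begin{itemize}
\item Assumption \textbf{C}. The process is Gaussian, and the eigenvalues of $g$ are bounded away from zero and infinity on $0<|\l|\le\pi$. Moreover, $\log n=o(m^t)$ for every $t>0$.
\end{itemize}
The conditions on the process hold whenever $\diag\{(1-\mathcal B)^{d_r^0}\}(\bs X_t-\E\bs X_t)$ is a stationary and invertible Gaussian VARMA process with nonsingular innovation variance, $\mathcal B$ being the backward shift.

\begin{theorem}\label{sharp1}
Assume \textbf{A1}--\textbf{A3}, \textbf{B} and \textbf{C}, and take unit weights. Then $\sqrt m(\hd-\dz)\cD N(\bs0,\Omega)$ holds with $f_n=f_{F_n}$ for every sequence $F_n\in\Fp$ if and only if \eqref{rate1} holds.
\end{theorem}

\begin{theorem}\label{sharp2}
Let $q=1$. Consider two processes satisfying \textbf{A1}--\textbf{A3} and \textbf{C} with distinct memory parameters in $(0,1/2)$. Use the same $m$, $p$ and admissible weights for both. If \eqref{rate2} fails, then for at least one of the processes there is a sequence $F_n\in\Fp$ such that, with $f_n=f_{F_n}$, the sequence $\sqrt m(\widehat d-d_0)$ is not bounded in probability.
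\end{theorem}

\section{Conclusions}

Positivity and agreement with enough sample autocovariances determine the limiting distribution of the GSE, whatever else the spectral estimator does with the data. For the usual objective function, the number of lags must be of larger order than $n(\log m/\sqrt m)^{1/(1+2\delta)}$. For the best admissible weights, it must be of larger order than $(n/m)\log m$. These thresholds are exact for the class $\Fp$ as a whole, and a particular member may need fewer lags. We have not studied point values in place of the cell averages \eqref{cell}, nor finite sample performance.

\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

The constants $c,C>0$ do not depend on $n$, on running indices or on the choice of $F_n$. We take $n$ large. When an entry $(r,s)$ is considered, $\gamma:=d_r^0+d_s^0\in(-1,1)$. Put
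\begin{gather*}
x_j:=\frac jm,\qquad\bar\ell:=\frac1W\sum_{j=1}^m\omega_j\log x_j,\qquad a_j:=\log x_j-\bar\ell,\qquad\beta_j:=\omega_ja_j,\\
J_j:=\l_j^{\dz}f_n(\l_j)\l_j^{\dz},\qquad Z:=\frac1W\sum_{j=1}^m\beta_j\re J_j .
\end{gather*}
Then $\sum\beta_j=0$. Since $\sum(1-\omega_j)=o(m)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{beta}
\bar\ell\to-1,\qquad\sum_{j=1}^m(\beta_j-1-\log x_j)^2=o(m),\qquad\sum_{j=1}^m\beta_j^2\sim m .
\end{equation}
We write $J_j^0$ for $J_j$ when $f_n=f_{F^0}$, and $\widetilde J_j$ when $f_n=I_n$. The vector of diagonal entries of a matrix is denoted by $\dg$.

\subsubsection*{Auxiliary results}

The first lemma follows the pattern of Robinson (1995) and Shimotsu (2007).

\begin{lemma}\label{red}
Suppose that the weights are admissible and
\begin{equation}\label{R1}
\frac1W\sum_{j=1}^m\omega_j\phi(x_j)J_j\cP H\int_0^1\phi\qquad\text{for all }\phi\in C^1[0,1].
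\end{equation}
Then $\hd\cP\dz$. If also
\begin{equation}\label{R2}
\frac1W\sum_{j=1}^m\omega_jx_j^{-1/8}\tr J_j=O_\P(1),
\end{equation}
then $\widehat\Omega\cP\Omega$ and
\begin{equation}\label{lin}
\hd-\dz=-\big(M^{-1}+o_\P(1)\big)\dg\big\{(G^{-1}+o_\P(1))Z\big\}.
\end{equation}
If, further, $(\hd-\dz)\log n\cP\bs0$, then $\widehat G(\hd)\cP G$.
\end{lemma}

\begin{proof}
Let $H_n(\te):=W^{-1}\sum\omega_j(e^{a_j})^{\te}J_j(e^{a_j})^{\te}$ and $G_n:=\re H_n$. Then $S(\dz+\te)-\log\det G_n(\te)$ does not depend on $\te$. By positivity and \eqref{R1}, the measures with mass $\omega_jJ_j/W$ at $x_j$ converge weakly, in probability, to $H\,dx$ on $[0,1]$.

Fix $\tau\in(0,1)$ and discard the terms with $x_j<\tau$. This can only decrease $G_n(\te)$. The remaining sum converges to $G\odot\big(\int_\tau^1(ex)^{\theta_r+\theta_s}dx\big)_{r,s}$, uniformly on compact sets. Oppenheim's inequality states that $\det(U\odot V)\ge\det U\prod_rV_{rr}$ for nonnegative definite $U,V$. It gives, uniformly on $\Theta-\dz$,
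\[
S(\dz+\te)-S(\dz)\ge\sum_r\log\int_\tau^1(ex)^{2\theta_r}dx+o_\P(1).
\]
As $\tau\downarrow0$, the sum increases to a limit that lies in $(0,\infty]$ for $\te\ne\bs0$, by Jensen's inequality. By compactness, for each $\epsilon>0$ some $\tau$ makes the sum bounded away from zero on $\{\te\in\Theta-\dz:\|\te\|\ge\epsilon\}$. Consistency follows.

If $\max_r|\theta_r|\le1/32$, then $x^{\theta_r+\theta_s}(1+|\log x|)^2=o(x^{-1/8})$ uniformly as $x\downarrow0$. Under \eqref{R2}, therefore, $H_n$ and its first two derivatives converge in probability, uniformly on this set, to $\big(H_{rs}e^{\theta_r+\theta_s}/(1+\theta_r+\theta_s)\big)_{r,s}$ and its derivatives. The log-determinant of the real part of this limit is $\log\det G+\te'M\te+O(\|\te\|^3)$. Also $\nabla S(\dz)=2\dg\{G_n(\bs0)^{-1}Z\}$. Expanding $\nabla S(\hd)=\bs0$ about $\dz$ gives \eqref{lin}.

Finally, with $\widehat\te:=\hd-\dz$ and $\Delta:=(\l_me^{\bar\ell})^{\widehat\te}$, we have $\widehat H(\hd)=\Delta H_n(\widehat\te)\Delta$ and $H_n(\widehat\te)\cP H$. The formula for $\Omega$ is invariant under $H\mapsto\Delta H\Delta$ for positive diagonal $\Delta$. The remaining claims follow.
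\end{proof}

Central limit theorems of the next kind are given by Bhansali et al.\ (2007) and Giraitis et al.\ (2017). We include a proof under \textbf{A2}.

\begin{lemma}\label{quad}
Let $K=(K_{st})$ be an operator of finite rank on $\ell^2(\mathbb Z;\mathbb C^q)$, and let $Q:=\sum_{s,t}\bs\eps_s'K_{st}\bs\eps_t$. Then $\E|Q-\E Q|^2\le C\|K\|^2$. Suppose that $K=K_n$ is real and symmetric, with $\|K\|_{\rm op}\to0$, $\sum_t\|K_{tt}\|^2\to0$ and $2\|K\|^2\to\sigma^2$. Then $Q-\E Q\cD N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
By Burkholder's and Minkowski's inequalities, the $L^4$ norm of a linear form in the innovations is at most $C$ times its $L^2$ norm. We may therefore truncate $K$ to finitely many indices, and we may take it real and symmetric. Let $L$ be its strictly lower block triangular part and $\bs y:=L\bs\eps$. Then
\[
Q-\E Q=\sum_t(\bs\eps_t'K_{tt}\bs\eps_t-\tr K_{tt})+2\sum_t\bs\eps_t'\bs y_t .
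\]
Both terms are sums of martingale differences, with variances at most $C\sum\|K_{tt}\|^2$ and $4\|L\|^2$. This proves the first claim.

The conditional variance of the second term is $4\bs\eps'L'L\bs\eps$, whose mean tends to $\sigma^2$. Triangular truncation is bounded on the Schatten class $S_4$, by Macaev's theorem (Gohberg and Krein, 1970, chapter III). Hence
\[
\|L'L\|^2=\|L\|_{S_4}^4\le C\|K\|_{S_4}^4\le C\|K\|_{\rm op}^2\|K\|^2\to0 .
\]
By the first claim, the conditional variance tends to $\sigma^2$ in probability.

For the Lindeberg condition, put $s_t^2:=\E\|\bs y_t\|^2$. Then $s_t^2\le q\|K\|_{\rm op}^2$, $\sum s_t^2\le C$ and $\E\|\bs y_t\|^4\le Cs_t^4$. The variable $\tau_t:=\E(\|\bs\eps_t\|^21\{\|\bs\eps_t\|>T\}|\mathscr G_{t-1})$ is at most $q$, so $\E\tau_t^2\le q\E\tau_t\le CT^{-2}$. The Lindeberg sum at level $\epsilon$ is thus at most
\[
\sum_t\E(\tau_t\|\bs y_t\|^2)+T^4\epsilon^{-2}\sum_t\E\|\bs y_t\|^4\le C/T+o(1).
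\]
Since $T$ is arbitrary, the martingale central limit theorem applies.
\end{proof}

Let $P_k(\l):=k(1+k|\l|)^{-2}$. The Fej\'er kernel $\Phi_n(\l):=|\sum_{t=1}^ne^{\im t\l}|^2/(2\pi n)$ is at most $CP_n$. For $|\gamma|<1$, rescaling the integrals gives
\begin{equation}\label{ker}
(P_k*|\cdot|^{-\gamma})(\l)\le C(|\l|+1/k)^{-\gamma},\qquad
\int_{||\mu|-|\l||>|\l|/2}P_n(\l-\mu)\frac{|\l|^\gamma}{|\mu|^\gamma}\,d\mu\le\frac C{n|\l|}.
\end{equation}
Let $\{\bs Y_t\}$ be the linear process with innovations $\bs\eps_t$ and transfer function $|\mu|^{\dz}A(\mu)\chi(\mu)$, where $\chi:=1_{[-4\l_m,4\l_m]}$. Its spectral density $g\chi$ is bounded uniformly in $n$. Let $w_Y$ and $I_Y$ be its discrete Fourier transform and periodogram, without mean correction. Put $Z_Y:=W^{-1}\sum\beta_j\re I_Y(\l_j)$. Fix $\l_*\in(0,1/2)$ such that $g$ is bounded on $(0,4\l_*]$, and fix $\kappa$ with $\max\{0,d_1^0,\dots,d_q^0\}<\kappa<1/2$.

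\begin{lemma}\label{per}
Assume \textbf{A1}--\textbf{A3}.
\begin{itemize}
\item[\rm(a)] $\E I_n^{rr}(\l)\le C(|\l|+1/n)^{-2d_r^0}$ for $|\l|\le2\l_*$.
\item[\rm(b)] For $v\le m$ and $|u|\le\pi/n$,
\[
\E\Big\|\sum_{j\le v}\big[\l_j^{\dz}I_n(\l_j+u)\l_j^{\dz}-I_Y(\l_j)\big]\Big\|\le Cv^\kappa .
\]
\item[\rm(c)] The arrays $J^0$ and $\widetilde J$ satisfy \eqref{R1} and \eqref{R2} for all admissible weights.
\item[\rm(d)] Assume also \textbf{B}. The four matrices $\sqrt mZ$ formed from $J^0$ or $\widetilde J$, with unit weights or with \eqref{wts} and $\eta\to0$, differ by $o_\P(1)$. They are $O_\P(1)$, and $\sqrt m\dg(G^{-1}Z)\cD N(\bs0,\Sigma/2)$. The matrix $\Sigma$ is positive definite.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $w^\circ$ be the transform of $\bs X_t-\E\bs X_t$. Then $\E|w_r^\circ|^2=\Phi_n*f_{rr}$ satisfies the bound, by \eqref{ker}; the frequencies $|\mu|>4\l_*$ contribute only $O(1/n)$. Since $w^\circ(\l)-w_n(\l)=n^{-1}\sum_te^{\im t\l}w^\circ(0)$,
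\begin{equation}\label{mean}
\E|w_r^\circ(\l)-w_{n,r}(\l)|^2\le Cn^{2d_r^0}(1+n|\l|)^{-2},
\end{equation}
and (a) follows.

(b) Put $\l:=\l_j+u$ and $\xi_j:=\l_j^{\dz}w_n(\l)-w_Y(\l)$. We claim that
\begin{equation}\label{xi}
\E\|\xi_j\|^2\le C/j,\qquad\big\|\E[\l_j^{\dz}I_n(\l)\l_j^{\dz}-I_Y(\l)]\big\|\le Cj^{\kappa-1}.
\end{equation}
By \eqref{mean} and the Cauchy--Schwarz inequality, we may replace $w_n$ by $w^\circ$. The entries to be bounded are then
\[
\int\Phi_n(\l-\mu)\big(\l_j^{d_r^0}-|\mu|^{d_r^0}\chi(\mu)\big)^2f_{rr}(\mu)\,d\mu,\qquad
\int\Phi_n(\l-\mu)\big(\l_j^\gamma-|\mu|^\gamma\chi(\mu)\big)f_{rs}(\mu)\,d\mu .
\]
On $||\mu|-\l|\le\l/2$ we have $\chi=1$ and $|(\l_j/|\mu|)^t-1|\le C\min\{1,(1+n|\l-\mu|)/j\}$ for $|t|<1$. This region contributes $O(1/j)$ and $O(\log(2j)/j)$, respectively. The rest of $|\mu|\le4\l_*$ contributes $O(1/j)$, by \eqref{ker}. The frequencies $|\mu|>4\l_*$ contribute $O(\l_j^{-1}/n)=O(1/j)$. This proves \eqref{xi}.

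The difference in \eqref{xi} is $\xi_jw_Y^*+w_Y\xi_j^*+\xi_j\xi_j^*$. The sum of the last term over $j\le v$ has expected norm $O(\log2v)$. The linear map $\bs\eps\mapsto(\xi_j)_{j\le v}$ has squared Hilbert--Schmidt norm $O(\log2v)$. The map $\bs\eps\mapsto(w_Y(\l_j+u))_{j\le v}$ has bounded operator norm, because $g\chi$ is bounded and the Fourier vectors at these frequencies are orthogonal. By Lemma \ref{quad}, the entries of $\sum_{j\le v}\xi_jw_Y^*$ have variance $O(\log2v)$. So (b) holds with $I_Y(\l_j+u)$ in place of $I_Y(\l_j)$.

Now let $T_{v,u}:=\sum_{j\le v}I_Y(\l_j+u)$. The function $\mu\mapsto\sum_{j\le v}\Phi_n(\l_j+u-\mu)$ takes values in $[0,n/2\pi]$ and has integral $v$. Its mass outside $[0,\l_v]$ is at most $C\sum_{j\le v}(j^{-1}+(v-j+1)^{-1})$. It is therefore within $C\log2v$ of $(n/2\pi)1_{[0,\l_v]}$ in $L^1$, and
\begin{equation}\label{ET}
\E T_{v,u}=\frac n{2\pi}\int_0^{\l_v}g+O(\log2v).
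\end{equation}
The entries of $2\pi T_{v,u}$ are quadratic forms in $\bs Y_1,\dots,\bs Y_n$, given by an orthogonal projection $\Pi_u$ of rank $v$, and
\[
\|\Pi_u-\Pi_0\|^2=\frac{4\pi}n\sum_{j\le v}\sum_{l=v+1}^n\Phi_n(\l_j+u-\l_l)\le C\log2v .
\]
Lemma \ref{quad} and \eqref{ET} give $\E\|T_{v,u}-T_{v,0}\|\le C\log2v$, which completes (b). Taking $u=0$, or averaging over $u$, shows that the bound in (b) applies to both $\widetilde J$ and $J^0$.

(c) By Lemma \ref{quad}, for real $t_j$ the entries of $\sum t_jI_Y(\l_j)$ have variance at most $C\sum t_j^2$. With (b) and \eqref{ET}, this gives $\E\|\sum_{j\le v}(J_j-H)\|=o(m)$ for both arrays, uniformly in $v\le m$. Summation by parts gives \eqref{R1} for unit weights. By (a), $\E\tr J_j\le C$. This gives \eqref{R2} and allows any admissible weights in \eqref{R1}.

(d) Both sets of weights have total variation at most $2$. Hence, with $\beta_{m+1}:=0$ and for fixed $t>0$, $\sum_{v\le m}|\beta_v-\beta_{v+1}|v^t\le Cm^t$. Summation by parts and (b) give $Z-Z_Y=O_\P(m^{\kappa-1})$. In the same way, \eqref{ET}, \textbf{B} and $\sum\beta_j=0$ give $\E Z_Y=o(m^{-1/2})$. By \eqref{beta} and the variance bound in (c), the choice of weights changes $\sqrt mZ_Y$ by $o_\P(1)$. It remains to treat $Z_Y$ with unit weights.

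Let $B$ be real and symmetric. Write $(w_Y(\l_j))_{1\le|j|\le m}=V\bs\eps$, and let $\mathbf B$ be block diagonal with blocks $a_{|j|}B/2$. Then $\sqrt m\tr(BZ_Y)=\bs\eps'K\bs\eps$, where $K:=m^{-1/2}V^*\mathbf BV$ is real and symmetric. We check the conditions of Lemma \ref{quad}.

First, $\|K\|_{\rm op}\le Cm^{-1/2}\log m\to0$.

Second, the blocks of $VV^*$ are $\mathcal V_{jl}=\int e_j\bar e_l\,g\chi$, where the functions $e_j(\mu):=(2\pi n)^{-1/2}\sum_te^{\im t(\l_j-\mu)}$ are orthonormal. By Bessel's inequality, uniformly in $1\le j\le m$,
\[
\sum_l\|\mathcal V_{jl}-1\{j=l\}H\|^2\le\int\Phi_n(\l_j-\mu)\|g(\mu)\chi(\mu)-H\|^2d\mu\le C/j+o(1).
\]
The same holds for negative $j$ with $\overline H$. So $\mathbf BVV^*$ is within $o(\sqrt m)$, in Hilbert--Schmidt norm, of the block diagonal matrix with blocks $a_jBH/2$ and $a_jB\overline H/2$. Therefore $2\|K\|^2=2m^{-1}\tr[(\mathbf BVV^*)^2]\to\tr[(BH)^2]$.

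Third, in the frequency domain $K$ has a kernel $\widehat K(\mu,\mu')$ supported in $[-4\l_m,4\l_m]^2$. Up to a constant, the blocks $K_{tt}$ are the Fourier coefficients of $u\mapsto\int\widehat K(\mu+u,\mu)d\mu$. Parseval's identity and the Cauchy--Schwarz inequality give $\sum\|K_{tt}\|^2\le C\l_m\|K\|^2\to0$.

Thus $\sqrt m\tr(BZ_Y)\cD N(0,\tr[(BH)^2])$ for every such $B$, and $\sqrt mZ_Y=O_\P(1)$. For $\bs z\in\R^q$, take $D:=\diag(\bs z)$ and $B:=(DG^{-1}+G^{-1}D)/2$. Then $\tr(BZ)=\bs z'\dg(G^{-1}Z)$. Using $R'=-R$ and $\tr(DU_1DU_2)=\bs z'(U_1\odot U_2')\bs z$, we find
\[
\tr[(BH)^2]=\tr[(BG)^2]-\tr[(BR)^2]=\tfrac12\bs z'\Sigma\bs z .
\]
This is positive for $\bs z\ne\bs0$, since then $B\neq0$. The Cram\'er--Wold device finishes the proof.
\end{proof}

We come to the key estimate. For $F_n\in\Fp$ and an entry $(r,s)$, let $\nu:=(F_n-F^0)_{rs}$. By \eqref{ext}, its Fourier coefficients of order $|h|\le p$ vanish. Let $N_1$ be the right-continuous periodic primitive of $\nu$ with mean zero, and let $N_{l+1}$ be the periodic primitive of $N_l$ with mean zero. Put
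\[
y_j:=\frac n{2\pi}\l_j^\gamma\,\nu(\mathcal C_j),\qquad\bar y_j:=\frac n{2\pi}\l_j^\gamma\,|\nu|(\mathcal C_j).
\]
Thus $y_j=(J_j-J_j^0)_{rs}$ when $f_n=f_{F_n}$. Part (a) below is a local form of Bohr's inequality for functions with a spectral gap.

\begin{lemma}\label{key}
Assume \textbf{A1}--\textbf{A3} and $b\le m$.
\begin{itemize}
\item[\rm(a)] $\E|N_l(\l)|\le C(C_0/p)^l(|\l|+1/p)^{-\gamma}$ for $|\l|\le\l_*$ and all $l\ge1$, where $C_0$ is absolute.
\item[\rm(b)] $\E\sum_{j\le b}\bar y_j\le Cb^{1+2\delta}$. Also, $\E\sum_{b<j\le m}j^{-t}\bar y_j$ is $O(m^{1-t})$ for fixed $0\le t<1$, and $O(\log m)$ for $t=1$.
\item[\rm(c)] $\E|\sum_{b<j\le v}y_j|\le C(b+\log m)$ for $b<v\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|\l|\le\pi$ we have $\sum_{l=1}^p\sin^2(l\l/2)\asymp p\min\{1,p^2\l^2\}$. Hence
\[
T_p(\l):=\frac1{p^2}\sum_{l=1}^p\frac{\sin^2(l\l/2)}{\sin^2(\l/2)}\asymp P_p(\l).
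\]
Since $T_p$ is a trigonometric polynomial of degree less than $p$, \eqref{ext} gives $T_p*F_{n,rr}=T_p*I_n^{rr}=:U_r$. By nonnegative definiteness and the Cauchy--Schwarz inequality, $T_p*|\nu|\le2(U_rU_s)^{1/2}$. The right-hand side does not depend on $F_n$. We bound $\E U_r$ by Lemma \ref{per}(a) and \eqref{ker}. The frequencies beyond $2\l_*$ contribute $O(1/p)$, because $\E\widehat\Gamma_{rr}(0)\le C$. We obtain
\begin{equation}\label{env}
\E(P_p*|\nu|)(\l)\le C(|\l|+1/p)^{-\gamma},\qquad|\l|\le\l_* .
\end{equation}

(a) Let $\varphi$ be a Schwartz function with integral one whose Fourier transform is supported in $[-1,1]$. The Fourier coefficients of $N_1$ of order $|h|\le p$ vanish, so $\int_\R\varphi(t)N_1(\l-t/p)dt=0$. Therefore
\[
|N_1(\l)|\le\int_\R|\varphi(t)|\,|N_1(\l)-N_1(\l-t/p)|\,dt\le\frac Cp(P_p*|\nu|)(\l),
\]
by Fubini's theorem and $\int_{|t|\ge x}|\varphi|\le C(1+x)^{-2}$. Likewise $|N_{l+1}|\le Cp^{-1}P_p*|N_l|$. Since $P_p*P_p\le CP_p$, induction gives $|N_l|\le(C_0/p)^lP_p*|\nu|$. Now use \eqref{env}.

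(b) The $|\nu|$-mass within distance $4\pi/p$ of $\l$ is at most $Cp^{-1}(P_p*|\nu|)(\l)$. Taking $\l=0$ gives
\[
\E\sum_{j\le b}\bar y_j\le Cn\max\{n^{-\gamma},p^{-\gamma}\}\,p^{\gamma-1}\le Cb^{1+2\delta}.
\]
Taking $\l=2\pi l/p$ gives $\E\sum_{lb<j\le(l+1)b}\bar y_j\le Cb$ for $1\le l\le m/b$. Multiply by $(lb)^{-t}$ and sum over $l$.

(c) The cells in question form an interval $(\alpha_1,\alpha_2]$ with $\alpha_1\ge\pi/p$. Replacing $\l_j^\gamma$ by $\l^\gamma$ on each cell changes the sum by at most $C\sum_{b<j\le m}\bar y_j/j$, which has mean $O(\log m)$. Two integrations by parts give
\[
\int_{(\alpha_1,\alpha_2]}\l^\gamma d\nu=\big[\l^\gamma N_1-\gamma\l^{\gamma-1}N_2\big]_{\alpha_1}^{\alpha_2}+\gamma(\gamma-1)\int_{\alpha_1}^{\alpha_2}\l^{\gamma-2}N_2\,d\l .
\]
By (a), the expected modulus is at most $C(p^{-1}+p^{-2}\alpha_1^{-1})\le C/p$. Multiply by $n/2\pi$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{cons}}

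By Lemma \ref{key}(b) and (c), for $f_n=f_{F_n}$,
\begin{equation}\label{ps}
\E\Big\|\sum_{j\le v}(J_j-J_j^0)\Big\|\le C(b^{1+2\delta}+\log m),\qquad v\le m .
\end{equation}
The bound is $o(m)$. Summation by parts and Lemma \ref{per}(c) give \eqref{R1}, and Lemma \ref{red} applies.\qed

\subsubsection*{Proof of Theorem \ref{main}}

For later use, assume at first only that $\rho_n=O(1)$. By \eqref{pert} and \eqref{ps},
\[
[J_j-J_j^0]_m=O_\P(\rho_n\sqrt m)+o_\P(\sqrt m).
\]
If $|\phi_m|\le t$ and $|\phi_{v+1}-\phi_v|\le t/v$ for $v<m$, summation by parts gives $\|\sum\phi_ju_j\|\le t[u_j]_m$. Apply this to $\phi_j=\phi(x_j)$ with $t=C$, and to $\phi_j=x_j^{-1/8}$ with $t=m^{1/8}$. Then \eqref{R1} and \eqref{R2} pass from $J^0$ to $J$.

The choice $\phi_j=a_j$, $t=C$, shows that $\sqrt mZ$ differs from its value for $J^0$ by $O_\P(\rho_n)+o_\P(1)$. So $\sqrt mZ=O_\P(1)$, and \eqref{lin} becomes
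\begin{equation}\label{lin2}
\sqrt m(\hd-\dz)=-M^{-1}\dg(G^{-1}\sqrt mZ)+o_\P(1).
\end{equation}
The same expansion holds for $\widetilde{\bs d}$ with $\widetilde J$. When $\rho_n\to0$, all the claims follow from Lemma \ref{per}(d) and Lemma \ref{red}.\qed

\subsubsection*{Proof of Corollary \ref{pl}}

Assumptions B1, B2 and B4 of Pumi and Lopes give \textbf{A1}--\textbf{A3} and $\log n=o(\sqrt m)$. They also give $g(\l)=H+O(\l^{\min\{\alpha,1\}})$ and $\sqrt m\,\l_m^{\min\{\alpha,1\}}\log m\to0$, hence \textbf{B}. Take $p=n-1$ and $F_n=F^0$, so that \eqref{rate1} holds.

Let $\widetilde A(\mu):=|\mu|^{\dz}A(\mu)$ and $J_j^\eps:=\widetilde A(\l_j)I_\eps(\l_j)\widetilde A(\l_j)^*$. By summation by parts, as in their lemma 4.1(a), the partial sums of $J_j-J_j^\eps$ are uniformly $o_\P(m^2/n)=o_\P(\sqrt m/\log m)$. So $[J_j-J_j^\eps]_m=o_\P(\sqrt m)$.

Near the origin, $\widetilde A$ is bounded and, by B3, has derivative $O(1/\mu)$. Thus
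\[
\|\widetilde A(\l_j)-\widetilde A(\mu)\chi(\mu)\|\le C\min\{1,|\l_j-\mu|/\l_j\}.
\]
Integrate this bound and its square against $\Phi_n(\l_j-\mu)$. This gives \eqref{xi} for $u=0$, with $\l_j^{\dz}w_n(\l_j)$ replaced by $\widetilde A(\l_j)$ times the transform of the innovations. The argument following \eqref{xi} then gives $\E\|\sum_{j\le v}(J_j^\eps-I_Y(\l_j))\|\le Cv^\kappa$. With Lemma \ref{per}(b), $\E[J_j^\eps-J_j^0]_m\le Cm^\kappa$. This proves \eqref{pert}.\qed

\subsubsection*{Proof of Theorem \ref{weighted}}

The function $\omega$ vanishes outside $[\eta,1]$, equals one on $[3\eta,1-2\eta]$, and has total variation at most $2$. So the weights are admissible, and they vanish for $j\le b$. Lemma \ref{key}(c) and summation by parts transfer \eqref{R1} from $J^0$ to $J$. Lemma \ref{key}(b) with $t=1/8$ transfers \eqref{R2}. By Lemma \ref{red} and Lemma \ref{per}(d), it remains to prove that $\sum\beta_jy_j=o_\P(\sqrt m)$ for each entry $(r,s)$.

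Put $\psi(x):=\omega(x)(\log x-\bar\ell)x^\gamma$, so that $\sum\beta_jy_j=\frac n{2\pi}\l_m^\gamma\sum\psi(x_j)\nu(\mathcal C_j)$. The function $\omega$ is an indicator convolved with $k$ uniform densities on $[-\eta/k,\eta/k]$. Hence $\omega^{(k-1)}$ is Lipschitz and $|\omega^{(l)}|\le(k/\eta)^l$ for $l\le k$. Cauchy's estimate on the disc of radius $x/2$ bounds the $l$-th derivative of $(\log x-\bar\ell)x^\gamma$ by $C(2k/\eta)^lx^\gamma\log m$ on $[\eta,1]$. By Leibniz's rule,
\[
|\psi^{(l)}(x)|\le C(3k/\eta)^lx^\gamma\log m,\qquad l\le k .
\]
Replace $\psi(x_j)$ by $\psi(\l/\l_m)$ on each cell. The error is at most $C(\eta m)^{-1}\log^2m\sum_{b<j\le m}\bar y_j$, whose mean is $O(\eta^{-1}\log^2m)=o(\sqrt m)$. After $k$ integrations by parts, the main term is
\[
\frac n{2\pi}\l_m^\gamma\int\psi(\l/\l_m)\,d\nu=(-1)^k\frac n{2\pi}\l_m^{\gamma-k}\int_{\eta\l_m}^{\l_m}\psi^{(k)}(\l/\l_m)N_k(\l)\,d\l .
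\]
Since $\eta\l_m\ge1/p$, Lemma \ref{key}(a) bounds its expected modulus by
\[
Cm\log m\,\Big(\frac{3C_0k}{\eta p\l_m}\Big)^k .
\]
As $p\l_m=2\pi m/b$, the ratio in parentheses tends to zero. Once it is below $1/e$, the bound is $O(\log m)$.\qed

\subsubsection*{Construction of covariance extensions}

Let $v_r(\l):=(|\l|+1/p)^{-2d_r^0}$. Call a nonrandom even signed measure $\nu$ an \emph{$r$-perturbation} if its Fourier coefficients of order $|h|\le p$ vanish and $\nu+v_r\,d\l\ge0$. Let $\mathrm I_{(r)}$ be the matrix whose only nonzero entry is a one in position $(r,r)$.

\begin{lemma}\label{room}
Assume \textbf{A1}, \textbf{A2}, \textbf{C} and $b/\log n\to\infty$. There are a constant $c_1>0$, a choice $F^\star\in\Fp$, and an event of probability tending to one on which $F^\star+c_1\nu\,\mathrm I_{(r)}\in\Fp$ for every $r$ and every $r$-perturbation $\nu$.
\end{lemma}

\begin{proof}
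Fix an integer $L$ and divide $[-\pi,\pi]$ into $2Lp$ intervals $E$ of length $\ell:=\pi/(Lp)$. Let $E^+$ be the half of $E$ farther from zero, let $\l_E:=\max_E|\l|$, and put
\[
\Xi_E:=\frac2\ell\int_{E^+}\l_E^{\dz}I_n(\l)\l_E^{\dz}\,d\l .
\]
We first show that, with probability tending to one,
\begin{equation}\label{blocks}
c\,\mathrm I_q\le\Xi_E\le C\,\mathrm I_q\quad\text{for all }E,
\end{equation}
where $c$ and $C$ do not depend on $L$.

Define $\bs Y$ as before but with $\chi\equiv1$, so that its spectral density is $g$. As $g$ is bounded, the computation behind \eqref{xi} gives $\E\||\l|^{\dz}w_n(\l)-w_Y(\l)\|^2\le C/(n|\l|)$ for $\pi/n\le|\l|\le\pi$. On $E^+$ this is at most $C/(n\ell)\to0$, and $1\le\l_E/|\l|\le2$. Since $\E I_Y=\Phi_n*g$, the matrices $\E\Xi_E$ satisfy bounds of the form \eqref{blocks}.

For fixed $\bs z\in\mathbb C^q$, $(\bs z^*\Xi_E\bs z)^{1/2}$ is the norm of the centered Gaussian element $\bs z^*\l_E^{\dz}w_n$ of $L^2(E^+,2\,d\l/\ell)$. Bessel's inequality and the boundedness of $g$ give $\E|\int\bs\varphi^*w_Y|^2\le Cn^{-1}\int\|\bs\varphi\|^2$ for vector functions $\bs\varphi$. Combined with the preceding bound, this shows that every linear functional of norm one of our element has variance at most $\sigma^2:=C/(n\ell)=O(L/b)$. The Gaussian concentration inequality yields
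\[
\P\big(|(\bs z^*\Xi_E\bs z)^{1/2}-(\bs z^*\E\Xi_E\bs z)^{1/2}|>t+\sigma\big)\le2e^{-t^2/(2\sigma^2)} .
\]
There are at most $2Ln$ intervals, and $b/\log n\to\infty$. A union bound and polarization give $\max_E\|\Xi_E-\E\Xi_E\|\cP0$, which proves \eqref{blocks}.

Let $\bs t=(t_1,\dots,t_q)'$ be a vector of trigonometric polynomials of degree at most $p$, with derivatives $\dot t_r$. Let $z_r$ be a value of $t_r$ on $E$ of largest modulus. On $E$ we have $|t_r-z_r|^2\le\ell\int_E|\dot t_r|^2$ and
\[
\bs t^*I_n\bs t\ge\tfrac12\bs z^*I_n\bs z-q\sum_r|t_r-z_r|^2I_n^{rr}.
\]
Let $\widetilde v_r$ equal $\l_E^{-2d_r^0}$ on $E$. Integrating over the sets $E^+$ and using \eqref{blocks}, we get
\[
\int\bs t^*I_n\bs t\ge\sum_r\Big(c\int|t_r|^2\widetilde v_r-C\ell^2\int|\dot t_r|^2\widetilde v_r\Big).
\]
The weight $\widetilde v_r\asymp(|\l|+\ell)^{-2d_r^0}$ is doubling, uniformly in $\ell$. For a doubling weight $v$ and a trigonometric polynomial $t$ of degree at most $p$, one has $\int|\dot t|^2v\le Cp^2\int|t|^2v$, where $C$ depends only on the doubling constant (Mastroianni and Totik, 2000). Since $\ell p=\pi/L$, a large fixed $L$ makes the negative term at most half the positive one. With $V:=\diag(v_1,\dots,v_q)$, we conclude that $\int\bs t^*I_n\bs t\ge2c_1\int\bs t^*V\bs t$ for some $c_1>0$ and all $\bs t$.

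On the event \eqref{blocks}, the real matrices $\widehat\Gamma(h)-c_1\int e^{\im h\l}V\,d\l$, $0\le h\le p$, therefore have a positive definite block Toeplitz matrix. Let $F'$ be the spectral measure of the corresponding Yule--Walker autoregression. Then $F^\star:=F'+c_1V\,d\l$ has the stated property. Off the event, put $F^\star:=F^0$.
\end{proof}

Below, all the constructed extensions are set equal to $F^0$ off this event and outside the subsequence under consideration.

\subsubsection*{Proof of Theorem \ref{sharp1}}

Sufficiency is Theorem \ref{main}. Suppose that $\rho_n\ge\rho>0$ along a subsequence. Increasing $p$ only shrinks $\Fp$, so we may assume that $\rho_n\to\rho$. Then $b/\log n\to\infty$, and both Lemma \ref{room} and \eqref{lin2} apply.

Let $d=d_r^0$ be the smallest coordinate of $\dz$. Let $\Psi$ equal $a_j\l_j^{2d}$ on $\mathcal C_j$ for $1\le j\le m$, and zero elsewhere. We shall find $r$-perturbations $\nu_1,\nu_2$ with
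\begin{equation}\label{gap}
\Big|\int\Psi\,d(\nu_1-\nu_2)\Big|\asymp p^{-1}b^{2\delta}\log m .
\end{equation}
Given these, the matrices $\sqrt mZ$ for the two extensions $F^\star+c_1\nu_i\mathrm I_{(r)}$ differ by a nonrandom multiple of $\mathrm I_{(r)}$ of exact order $\rho_n$. By \eqref{lin2}, along a further subsequence, the difference of the two normalized estimators converges in probability to a nonzero constant vector. They cannot then both have the limit $N(\bs0,\Omega)$.

Let $u(\l):=c_2\,p^{2d-2}\sin^2(p\l/2)/\sin^2(\l/2)$. This is a trigonometric polynomial of degree $p-1$, and $0\le u\le Cc_2\,p^{2d}(1+p|\l|)^{-2}$. Fix $c_2>0$ so small that $u\le v_r$.

\emph{Case $d>0$.} Take $\nu_1:=u(\l)\cos(3p\l)d\l$ and $\nu_2:=0$. Here $\delta=0$ and $\log(p\l_m)\sim\frac12\log m$. So $p^{2d}\Psi(y/p)/\log m\to-y^{2d}/2$ for $y>0$, with the bound $Cy^{2d}(1+|\log y|)$. By dominated convergence,
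\[
\frac p{\log m}\int\Psi\,d\nu_1\longrightarrow-\frac{c_2}2\int_0^\infty y^{2d-2}(2\cos3y-\cos2y-\cos4y)\,dy .
\]
The last integral equals $(2^{1-2d}+4^{1-2d}-2\cdot3^{1-2d})\int_0^\infty y^{2d-2}(1-\cos y)dy$. It is nonzero by the strict concavity of $t^{1-2d}$, and \eqref{gap} follows.

\emph{Case $d\le0$.} Let $\sigma_s$ put mass $\pi u(\l)/(2p)$ at each point $\l=\pi l/p\pm s$, $-p<l\le p$, counted with multiplicity. Equispaced quadrature with $2p$ nodes is exact for degrees below $2p$. Hence $\nu_1:=\sigma_{\l_1}-u\,d\l$ and $\nu_2:=\sigma_0-u\,d\l$ are $r$-perturbations.

For $l=0$, only the atom of $\sigma_{\l_1}$ at $\l_1$ contributes to $\int\Psi\,d(\nu_1-\nu_2)$. Its contribution has modulus
\[
\frac\pi{2p}u(\l_1)|a_1|\l_1^{2d}\asymp p^{-1}b^{2\delta}\log m .
\]
Negative $l$ contribute nothing. Each $l\ge1$ contributes $O(l^{-2}p^{-1}\log m)$. For fixed $l\ge1$ the contribution is $o(p^{-1}\log m)$: since $p\l_1\to0$, the values of $u\Psi/\log m$ at $\pi l/p$ and $\pi l/p\pm\l_1$ differ by $o(1)$. The sum over $l\ge1$ is therefore $o(p^{-1}\log m)$, and \eqref{gap} follows.\qed

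\subsubsection*{Proof of Theorem \ref{sharp2}}

Let $d_1<d_2$ be the two parameters, and put $N:=p\l_m=2\pi m/b$. After passing to a subsequence and increasing $p$, we may assume that $\log m\le N\le C_1\log m$. Then $b\le m$ and $b/\log n\to\infty$. Suppose, for a contradiction, that $\sqrt m(\widehat d-d_0)=O_\P(1)$ for both processes and every choice of $F_n$.

\emph{Step 1: the score weights are close to polynomials.} Fix $d=d_i$ and put $v(\l):=(|\l|+1/p)^{-2d}$. Let $\Psi$ be the even function equal to $\beta_j\l_j^{2d}$ on $\pm\mathcal C_j$ for $1\le j\le m$, and zero elsewhere. Let $T$ be a best approximation to $\Psi$ in $L^1(v\,d\l)$ among real trigonometric polynomials of degree at most $p$. By $L^1$--$L^\infty$ duality and symmetrization, there is a $1$-perturbation $\nu$, with density bounded in modulus by $v$, such that $\int\Psi\,d\nu=\int|\Psi-T|v$.

Consider the two extensions
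\[
F^{(1)}:=(1-m^{-1/4})F^0+m^{-1/4}F^\star,\qquad F^{(2)}:=F^{(1)}+m^{-1/4}c_1\nu .
\]
Since $\delta=0$, Lemma \ref{key}(b), applied to $F^\star$ and $F^\star+c_1\nu$, gives $\E\sum_j|J_j-J_j^0|\le Cm^{3/4}$ for both. With Lemma \ref{per}(c) and $x_j^{-1/8}\le m^{1/8}$, this yields \eqref{R1} and \eqref{R2}. By \eqref{lin} and our supposition, both values of $Z$ are $O_\P(m^{-1/2})$. With probability tending to one, their difference is the nonrandom number $c_1m^{-1/4}n(4\pi W)^{-1}\int\Psi\,d\nu$. Hence $\int|\Psi-T|v\le C\l_mm^{-1/4}$.

Put $t_i(x):=\l_m^{-2d}T(\l_mx)$ and $\psi_i(x):=\l_m^{-2d}\Psi(\l_mx)$. Since $(|x|+1/N)^{-2d}\ge(1+|x|)^{-1}$,
\begin{equation}\label{appr}
\int_{|x|\le\pi/\l_m}\frac{|t_i(x)-\psi_i(x)|}{1+|x|}\,dx\le Cm^{-1/4}.
\end{equation}
Let $\beta(x):=\beta_j$ when $\l_mx\in\mathcal C_j$, $1\le j\le m$, and zero otherwise. This function is the same for both processes. By \eqref{beta}, it tends to $1+\log x$ in $L^1(0,1)$. Also $\int_0^1|\psi_i-\beta x^{2d_i}|\le Cm^{-1}\sum|\beta_j|/j=O(m^{-1}\log^2m)$. With $a:=2(d_2-d_1)\in(0,1)$, it follows that
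\begin{equation}\label{close}
\int_0^1|x^at_1-t_2|\le Cm^{-1/4},\qquad x^at_1\to x^{2d_2}(1+\log x)\ \text{ in }L^1(0,1).
\end{equation}

By \eqref{appr}, $\int|\psi_i|\le C$ and the periodicity of $t_i$, we have $\int_\R|t_i|(1+|x|)^{-2}dx\le C$. So $t_i(x)(\sin x/x)^2$ has bounded $L^1$ norm, and its Fourier transform is supported in $[-N-2,N+2]$. Fourier inversion gives
\begin{equation}\label{grow}
|t_i(z)|\le CNe^{N|z|},\qquad z\in\mathbb C,\ |z|\le1 .
\end{equation}

\emph{Step 2: continuation around the origin.} For $0<\tau<e^{-2}$, define the entire function
\[
\Lambda(\zeta):=\int_0^\zeta\big[\tau^ae^{as}\,t_1(\tau e^s)-t_2(\tau e^s)\big]\tau e^s\,ds .
\]
By \eqref{close}, $|\Lambda|\le Cm^{-1/4}$ on $[-1,0]$. By \eqref{grow}, $|\Lambda|\le CNe^{3N\tau}$ on the rectangle $-2\le\re\zeta\le1$, $|\operatorname{Im}\zeta|\le7$. Apply the two-constants theorem to this rectangle slit along $[-1,0]$. It gives an absolute constant $\vartheta>0$ such that
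\[
|\Lambda(2\pi\im)|+|\Lambda(2\pi\im-1)|\le Cm^{-\vartheta/4}Ne^{3N\tau}\le Cm^{3C_1\tau-\vartheta/4}\log m .
\]
Fix $\tau$ so small that this tends to zero. The functions $t_i(\tau e^s)$ have period $2\pi\im$, so
\[
\big[\Lambda(2\pi\im)-\Lambda(2\pi\im-1)\big]-\big[\Lambda(0)-\Lambda(-1)\big]=(e^{2\pi\im a}-1)\int_{\tau/e}^\tau x^at_1(x)\,dx .
\]
The left-hand side tends to zero. By \eqref{close}, the right-hand side tends to
\[
(e^{2\pi\im a}-1)\int_{\tau/e}^\tau x^{2d_2}(1+\log x)\,dx .
\]
This is nonzero, because $0<a<1$ and the integrand is negative. The contradiction completes the proof.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berk, K.N. (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.
\item Bhansali, R.J., Giraitis, L. and Kokoszka, P.S. (2007). Convergence of quadratic forms with nonvanishing diagonal. \emph{Statist. Probab. Lett.} 77, 726--734.
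\item Byrnes, C.I., Gusev, S.V. and Lindquist, A. (1998). A convex optimization approach to the rational covariance extension problem. \emph{SIAM J. Control Optim.} 37, 211--229.
\item Giraitis, L., Taniguchi, M. and Taqqu, M.S. (2017). Asymptotic normality of quadratic forms of martingale differences. \emph{Stat. Inference Stoch. Process.} 20, 315--327.
\item Gohberg, I.C. and Krein, M.G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Karlsson, J. and Georgiou, T.T. (2013). Uncertainty bounds for spectral estimation. \emph{IEEE Trans. Automat. Control} 58, 1659--1673.
\item K\"unsch, H.R. (1987). Statistical aspects of self-similar processes. \emph{Proc. First World Congress of the Bernoulli Society} 1, 67--74.
\item Lobato, I.N. (1999). A semiparametric two-step estimator in a multivariate long memory model. \emph{J. Econometrics} 90, 129--153.
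\item Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constr. Approx.} 16, 37--71.
\item Nielsen, F.S. (2011). Local Whittle estimation of multi-variate fractionally integrated processes. \emph{J. Time Ser. Anal.} 32, 317--335.
\item Pisarenko, V.F. (1973). The retrieval of harmonics from a covariance function. \emph{Geophys. J. R. Astron. Soc.} 33, 347--366.
\item Poskitt, D.S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. \emph{Ann. Inst. Statist. Math.} 59, 697--725.
\item Pumi, G. and Lopes, S.R.C. (2012). A generalization of a Gaussian semiparametric estimator on multivariate long-range dependent processes. arXiv:1205.0824.
\item Pumi, G. and Lopes, S.R.C. (2013). A semiparametric estimator for long-range dependent multivariate processes. arXiv:1305.5232.
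\item Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23, 1630--1661.
\item Robinson, P.M. (2008). Multiple local Whittle estimation in stationary systems. \emph{Ann. Statist.} 36, 2508--2530.
\item Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. \emph{J. Econometrics} 137, 277--310.
\item Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} 50, 129--134.
\end{list}

\end{document}
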